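\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{To Retransmit or Not along a Line of HARQ Relays:\\ A $\log^*$ Law for Remote Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurements in wireless control often reach the estimator through relays. With hybrid automatic repeat request (HARQ), every relay must choose between finishing an old packet and giving it up for a fresher but less reliable one. We determine how the cost of this tradeoff grows along the route. We consider an unstable Gauss--Markov process with nonsingular noise and a line of $N$ interference-free, store-and-forward HARQ links whose error probabilities do not increase with retransmissions. Policies do not depend on the measured values. Let $J_N^\circ$, assumed finite, be the mean-squared error (MSE) that would result if packets never competed for a link. For identical links we prove that the minimum MSE is $\Theta(\Gamma^{\log^* N}J_N^\circ)$, where $\log^*$ is the iterated logarithm and $\Gamma$ is the explicit cost of discarding one failed transmission. The tradeoff arises at all $N$ hops, but it is paid only $\log^*N$ times. The lower bound allows centralized control and unlimited HARQ buffers, while the upper bound is attained by a distributed policy with one HARQ buffer per link. Both bounds extend to finitely many link types. For identical links whose first retransmission is strictly more reliable, the standard preemptive and non-preemptive forwarding rules lose factors of at least $e^{c\sqrt N}$ and $N^{c}$ for large $N$, whatever the sampling period.
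\end{abstract}

\section{Introduction}
Wireless control systems need timely estimates of processes that evolve while their measurements are in transit. Timeliness is commonly measured by the age of information (AoI)~\cite{kaul}. For an unstable process, the estimation mean-squared error (MSE) grows exponentially with the age~\cite{schenato}, so it is governed by rare long delays.

Huang, Liu, Li and Vucetic~\cite{huang} showed that hybrid automatic repeat request (HARQ) creates a tradeoff between reliability and freshness in such a system. A retransmission benefits from the copies stored at the receiver, but it carries an old measurement. They gave a sufficient stability condition for one link and proposed HARQ for industrial standards. Later work treats fading~\cite{huangJ}, other HARQ designs~\cite{nadeem} and closed-loop control~\cite{soleymani}. The corresponding AoI problem is studied in~\cite{ceran,li}. All these works concern a single hop.

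Industrial networks often have several hops, and then the tradeoff reappears at every relay. Does its cost compound? For memoryless links there is no tradeoff, and forwarding the freshest information is optimal~\cite{gupta,bedewy}; the resulting age on a line is computed in~\cite{yates}. The closest result that we know for links with memory is due to Bedewy, Sun and Shroff~\cite[Theorem~2]{bedewy}. For new-better-than-used transmission times and exogenous arrivals, they show that non-preemptive forwarding of the freshest packet is within an additive gap of the optimal average age. The gap is linear in the number of hops, and a bound on the average age does not bound the MSE.

This paper finds the optimal MSE up to a constant factor for every number of hops $N$. The links are interference-free and store-and-forward, their error probabilities do not increase with retransmissions, and decisions are independent of the measured values. Under Assumptions~\ref{as:plant} and~\ref{as:link}, the contributions are the following.
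\begin{itemize}
\item For identical links, every policy has an MSE of at least $c\,\Gamma^{\log^*N}$ times the contention-free value, with an explicit $\Gamma$. We have $\Gamma>1$ whenever combining gives any gain.
\item We construct a distributed policy that matches this bound up to a constant factor. It does not depend on $N$, so it is order-optimal at all nodes at once. With finitely many link types the bounds still match, provided that links with the smallest $\Gamma$ occur with bounded gaps.
\item For identical links whose first retransmission is strictly more reliable, neither standard rule is order-optimal under periodic sampling. Always switching to the freshest packet loses a factor of at least $e^{c\sqrt N}$. Always finishing the current packet loses at least $N^c$.
\end{itemize}

Comparison with a contention-free system follows~\cite{bedewy}. We use the standard exponential change of measure and the path formula for queues in series~\cite{glynn}. The iterated logarithm is familiar from distributed symmetry breaking~\cite{linial}. An overhead $e^{O(\log^*N)}$ also appears in a recursive scheme for relaying bits over a noisy line, reviewed in~\cite{ling}. There it can be removed by a better scheme, whereas here it is necessary.

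\section{System Model}
A smart sensor (node $0$) reports to a remote estimator (node $N$) through relays $1,\dots,N-1$. Link $i$ goes from node $i-1$ to node $i$.

\subsection{Dynamic Process Modeling}
The process and its measurement are
\begin{equation}
x_{t+1}=\mathbf Ax_t+w_t,\qquad y_t=\mathbf Cx_t+v_t,
\end{equation}
where the initial state and the white noises $w_t,v_t$ are independent, zero-mean and Gaussian. The covariance of $w_t$ is $\mathbf Q$. We write $\beta\triangleq\rho^2(\mathbf A)$ for the squared spectral radius.

\subsection{State Estimation at the Smart Sensor}
The sensor runs a Kalman filter. Its output $\hat x^s_k$ is available from time $k$, and we call $k$ its \emph{stamp}. All nodes hold $\hat x^s_0$ at time $0$.

\begin{assumption}\label{as:plant}\normalfont
We have $\beta>1$ and $\mathbf Q\succ0$. The filter is in steady state with error covariance $\bar{\mathbf P}_0$.
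\end{assumption}

\subsection{Communication and Remote Estimation}
In slot $t$, each link stays silent, \emph{opens} a new packet containing one estimate held by its transmitter, or retransmits an open packet. A packet stays open until it is decoded. Its content is then available to the receiver at time $t+1$. All links may be active together.

A packet that has failed $r$ times on link $i$ fails again with probability $g_i(r)$. Given the past, the outcomes on different links are independent. We fix a sequence $g_1,g_2,\dots$ and use its first $N$ terms.

\begin{assumption}\label{as:link}\normalfont
The functions $g_i$ belong to a finite set. Each is nonincreasing, with $0<g_i(0)<1$ and $\beta\lim_{r\to\infty}g_i(r)<1$.
\end{assumption}

Let $t-q_t$ be the largest stamp at node $N$ at time $t$. As in~\cite{huang}, the remote estimate is $\mathbf A^{q_t}\hat x^s_{t-q_t}$ and its MSE is $\phi(q_t)$, where
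\[
\phi(q)\triangleq\operatorname{Tr}f^{q}(\bar{\mathbf P}_0),\qquad f(\mathbf X)\triangleq\mathbf{AXA}^T+\mathbf Q .
\]
The function $\phi$ is nondecreasing. By the Jordan form of $\mathbf A$ and $\mathbf Q\succ0$, there is an integer $\kappa\ge0$ with
\begin{equation}\label{eq:phi}
c\,q^\kappa\beta^q\le\phi(q)\le C\,q^\kappa\beta^q,\qquad q\ge1 .
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the plant and the links, but not on $N$.

\section{HARQ-Based Multi-Hop Remote Estimation}
A \emph{policy} $\pi$ chooses the actions of all links from all past actions and outcomes. It may be randomized, and it is independent of the process and its measurements. Any number of packets may be open on a link. For $N=1$, the policies that never return to an abandoned packet include those of~\cite{huang}.

\emph{\underline{Performance Metric and Problem Formulation.}}
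We study
\begin{equation}
J_N(\pi)\triangleq\limsup_{K\to\infty}\frac1K\sum_{t=1}^K\E[\phi(q_t)],\qquad J_N^*\triangleq\inf_\pi J_N(\pi).
\end{equation}
Let $k+D_k$ be the first time at which node $N$ holds a stamp of at least $k$. Then $D_k\ge N$. For $j\ge 0$, we have $q_t>j$ exactly when $t>j$ and $D_{t-j}>j$. Counting the arguments that exceed each $j$ gives
\begin{equation}\label{eq:id}
\sum_{t=1}^K\phi(q_t)=\sum_{k=1}^K\phi\big(\min\{D_k,K+1-k\}\big).
\end{equation}

\emph{\underline{The Contention-Free MSE.}}
Let $S_i^{(r)}$ be the number of further transmissions needed on link $i$ after $r$ failures, so that $\Pp[S_i^{(r)}>j]=\prod_{l=0}^{j-1}g_i(r+l)$. Put $S_i\triangleq S_i^{(0)}$ and
\[
\mu_i\triangleq\E[S_i],\qquad M_i^{(r)}\triangleq\E\big[\beta^{S_i^{(r)}}\big],\qquad M_i\triangleq M_i^{(0)},\qquad\Pi_i\triangleq M_1\cdots M_i,\qquad \Pi_0\triangleq1 .
\]
The numbers $M_i^{(r)}$ are finite and nonincreasing in $r$, and
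\begin{equation}\label{eq:rec}
M_i^{(r)}=\beta\big[1-g_i(r)+g_i(r)M_i^{(r+1)}\big].
\end{equation}
With independent $S_i$, define
\[
\Sigma_N\triangleq S_1+\dots+S_N,\qquad J_N^\circ\triangleq\E[\phi(\Sigma_N)].
\]
When a node has held a stamp of at least $k$ for $j$ slots, no outgoing packet with such a stamp has failed more than $j$ times. Hence $D_k$ stochastically dominates $\Sigma_N$, and \eqref{eq:id} gives $J_N^*\ge J_N^\circ$. The last condition of Assumption~\ref{as:link} is therefore necessary for a finite MSE, since $M_i=\infty$ without it.

Fix $B>\beta$ with $\bar M\triangleq\max_i\E[B^{S_i}]<\infty$. If $D\ge N$ and $\E[B^D]\le C^N$, then values of $D$ above a large multiple of $N$ contribute $O(1)$ to $\E[\phi(D)]$. So \eqref{eq:phi} yields
\begin{equation}\label{eq:poly}
\E[\phi(D)]=\Theta\big(N^\kappa\E[\beta^D]\big),\qquad\text{and in particular}\qquad J_N^\circ=\Theta(N^\kappa\Pi_N).
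\end{equation}
For standard ARQ, where each $g_i$ is constant, sending the freshest estimate in every slot attains $J_N^\circ$. The ratio $J_N^*/J_N^\circ$ is thus the price of the reliability--freshness tradeoff.

\section{Performance Limit and Order-Optimal Policy}
Let $\log^*N$ be the number of times that $\ln$ must be applied to $N$ to obtain a value of at most $1$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_i\triangleq\frac{M_i}{M_i^{(1)}}=\beta\Big[g_i(0)+\frac{1-g_i(0)}{M_i^{(1)}}\Big],\qquad\Gamma\triangleq\min_i\Gamma_i .
\end{equation}
This is the factor lost by discarding one failed transmission. It satisfies $1\le\Gamma_i<\beta$, and $\Gamma_i=1$ only if $g_i$ is constant.

\subsection{Lower Bound for All Policies}
\begin{theorem}\label{th:low}\normalfont
Under Assumptions~\ref{as:plant} and~\ref{as:link}, there is $c>0$ such that, for every $N$ and every policy $\pi$,
\[
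J_N(\pi)\ge c\,\Gamma^{\log^*N}J_N^\circ .
\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}\normalfont
The MSE is dominated by packets that are unusually slow on many links, and fresher packets catch up with them. An estimate that is $d$ slots fresher has relative weight $\beta^{-d}$, so it can be kept waiting for about $\beta^d$ slots. After that, the slow packet must be replaced, at a cost of at least $\Gamma$. One replacement turns $d$ into roughly $\beta^d$, which leads to $\log^*N$ replacements.
\end{remark}

\subsection{The Convoy Policy}\label{sec:policy}
Fix $\gamma$, and call link $i$ \emph{cheap} if $\Gamma_i\le\gamma$. By strict convexity, choose $\varepsilon>0$ with $\beta^{\mu_i+\varepsilon}<M_i$ for all $i$. Take a large integer $n_1$ and set
\[
n_{m+1}=\big\lceil\exp(n_m^{1/4})\big\rceil,\qquad s_m=\lceil\ln^2n_m\rceil,\qquad L_m=n_m^4 .
\]
The line is cut into stages of $L_1,L_2,\dots$ links. The first node of each stage \emph{launches} packets, each containing its freshest estimate. The sensor launches one every $s_1$ slots.

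Consider stage $m$. Write $n,s,L$ for its parameters and $n',s'$ for those of the next stage. Number its nodes $0,\dots,L$, number its links accordingly, and put $\nu_i\triangleq\sum_{l\le i}(\mu_l+\varepsilon)$.

1) \emph{Forwarding.} Each link serves its packets first-come first-served (FCFS), without idling. It retransmits a packet until the packet is decoded or deleted.

2) \emph{Labeling.} A packet is \emph{late} if it reaches node $n$ more than $\nu_n$ slots after its launch. A maximal run of consecutive late packets is a \emph{convoy}. Its first packet is its \emph{head}. The packet that follows the run, which is not late, is its \emph{sweeper}.

3) \emph{Sweeping.} At the start of each slot, a sweeper at a node $i\in\{n,\dots,L-1\}$ deletes all members of its convoy at that node. The head alone is spared if both of the following hold:
\begin{itemize}
\item the sweeper has so far waited for the head for fewer than $n$ slots in total;
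\item the head has failed at least twice on link $i+1$, or it has failed once and that link is not cheap.
\end{itemize}

4) \emph{Relaunching.} Node $L$ makes its first launch at the first arrival. Afterwards it launches as soon as at least $s'$ slots have passed since its last launch and a packet has arrived since then. It also launches whenever $n'$ slots have passed since its last launch.

The policy needs only packet headers, a common clock, per-link acknowledgments and one HARQ buffer per link.

\begin{theorem}\label{th:up}\normalfont
Let Assumptions~\ref{as:plant} and~\ref{as:link} hold. Suppose that, for some $\ell$, every $\ell$ consecutive links include a cheap link. If $n_1$ is large enough, there is $C$ such that the convoy policy $\pi_{\rm c}$ satisfies
\[
J_N(\pi_{\rm c})\le C\,\gamma^{\log^*N}J_N^\circ\qquad\text{for every }N.
\]
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

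The choice $\gamma=\max_i\Gamma_i$ is always allowed. The choice $\gamma=\Gamma$ gives the main result.

\begin{corollary}\label{cor}\normalfont
Let Assumptions~\ref{as:plant} and~\ref{as:link} hold. If the links are identical, or more generally if links with $\Gamma_i=\Gamma$ occur with bounded gaps, then
\[
J_N^*=\Theta\big(\Gamma^{\log^*N}J_N^\circ\big)=\Theta\big(N^\kappa\,M_1\cdots M_N\,\Gamma^{\log^*N}\big).
\]
\end{corollary}

\begin{remark}\normalfont
In this setting, central control and extra HARQ buffers improve the MSE by at most a constant factor. Moreover, the action of a link under $\pi_{\rm c}$ does not depend on later links. On an interference-free tree of identical links rooted at the sensor, $\pi_{\rm c}$ is therefore order-optimal at every node.
\end{remark}

\section{Standard Forwarding Policies: Two Benchmarks}
Suppose that only the estimates stamped $s,2s,\dots$ are sent. We consider the two last-generated first-served rules of~\cite{bedewy}. Under the \emph{preemptive} rule $\pi_{\rm p}^s$, each link works on the freshest such estimate that its transmitter holds, and abandons it when a fresher one arrives. Under the \emph{non-preemptive} rule $\pi_{\rm np}^s$, a link finishes its packet and then takes the freshest one. Under both rules, a link is silent exactly when it has nothing fresher than its receiver.

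\begin{proposition}\label{prop}\normalfont
Let Assumptions~\ref{as:plant} and~\ref{as:link} hold, and let the links be identical with $g(1)<g(0)$. There is $c>0$ such that, for all large $N$ and all $s\ge1$,
\[
J_N(\pi_{\rm np}^s)\ge N^cJ_N^\circ,\qquad J_N(\pi_{\rm p}^s)\ge e^{c\sqrt N}J_N^\circ .
\]
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

\section{Numerical Example}
We evaluate \eqref{eq:rec} and \eqref{eq:Gamma} for the parameters of~\cite{huang}, namely $\beta=1.8385^2$ and $g(r)=0.2\,h^r$ on every link.
\begin{center}
\begin{tabular}{l|ccc}
 & $M$ & $M^{(1)}$ & $\Gamma$\\\hline
$h=1$ (standard ARQ) & 8.35 & 8.35 & 1\\
$h=0.9$ & 6.96 & 6.29 & 1.11\\
$h=0.5$ & 5.63 & 4.33 & 1.30
\end{tabular}
\end{center}
For $h=0.5$, HARQ reduces $M$ by a factor of about $1.48$. Paying $\Gamma$ at every hop would cancel most of this gain. By Corollary~\ref{cor}, the optimal policy asymptotically keeps the whole gain per hop. Our constants, especially $n_1$, are very large, so the convoy policy establishes the limit and is not tuned for short routes.

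\section{Conclusions}
On a line of identical HARQ links satisfying our assumptions, the reliability--freshness tradeoff multiplies the MSE by $\Theta(\Gamma^{\log^*N})$. No policy avoids this factor, and a distributed policy attains it. Interference, correlated fading, multiple routes and measurement-dependent decisions are not covered.

\section*{Appendix A: Proof of Theorem~\ref{th:low}}
Fix a policy. Let $\F_t$ contain all actions up to slot $t$ and all outcomes before slot $t$. The constants in this appendix do not depend on the policy.

\emph{\underline{A submartingale for each stamp.}}
Fix $k\ge1$. At time $t$, let $i$ be the last node holding a stamp of at least $k$, with $i=0$ if $t<k$. We call $i+1$ the \emph{current link} of $k$. Let $r$ be the largest number of failures among its open packets with stamps of at least $k$, with $r=0$ if there are none. Define
\[
V_t^k\triangleq\beta^t\,M_{i+1}^{(r)}/\Pi_{i+1}\quad(t<k+D_k),\qquad V_t^k\triangleq\beta^{k+D_k}/\Pi_N\quad(t\ge k+D_k).
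\]
Then $V_k^k=\beta^k$. Before delivery, $V_t^k$ lies between $\beta^t/\Pi_{i+1}$ and $\beta^t/\Pi_i$ and is nonincreasing in $r$. Hence
\begin{equation}\label{eq:order}
V_t^{k'}\ge V_t^k\qquad(k'>k,\ t\le k+N).
\end{equation}

A slot \emph{serves} $k$ if the current link of $k$ sends a stamp of at least $k$. It is \emph{costly} if it does not serve $k$, or if that link opens a new packet while $r\ge1$. Write $V_t=V_t^k$ and $\lambda_t\triangleq\E[V_{t+1}|\F_t]/V_t$, and omit the link index. Before delivery there are three cases.
\begin{itemize}
\item If the slot does not serve $k$, then $V_{t+1}=\beta V_t$.
\item If it serves $k$ with a packet that has failed $r$ times, then $\lambda_t=1$ by \eqref{eq:rec}.
\item If it serves $k$ with a packet that has failed $r'<r$ times, then $\lambda_t=\beta[1-g(r')+g(r')M^{(r)}]/M^{(r)}$. This is at least $1$ by \eqref{eq:rec} and monotonicity. For $r'=0$ it is at least $\Gamma$ by \eqref{eq:Gamma}.
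\end{itemize}
So $V$ is a submartingale, $V_{t+1}\le\beta V_t$, and $\lambda_t\ge\Gamma$ in every costly slot.

\begin{lemma}\label{lem:Phi}\normalfont
Let $\Phi\triangleq\limsup_K\frac1K\sum_{k\le K}\beta^{-k}\E[V_K^k]$. Then $J_N(\pi)\ge c\,\Phi J_N^\circ$.
\end{lemma}
\begin{proof}
Suppose that $k\le K$ is undelivered at time $K$. Given $\F_K$, its remaining delay stochastically dominates $U=S_{i+1}^{(r)}+S_{i+2}+\dots+S_N$, and $\beta^K\E[\beta^U]=\Pi_NV_K^k$. Choose $m\ge N$ with $\E[\beta^{\Sigma_N};\Sigma_N>m]\le\frac12$. Since $\Sigma_N$ dominates $U$ and $\E[\beta^U]\ge1$,
\[
\E\big[\beta^{\min\{k+D_k,\,K+m\}}\,\big|\,\F_K\big]\ge\tfrac12\Pi_NV_K^k .
\]
This also holds if $k$ has been delivered. Now use \eqref{eq:id} with horizon $K+m-1$. Its terms with $k\le K$ have arguments of at least $N$, so \eqref{eq:phi} and \eqref{eq:poly} give the claim.
\end{proof}

\emph{\underline{Change of measure.}}
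Let $\tP$ have density $\prod_{t=k}^{k+N-1}V_{t+1}/(\lambda_tV_t)$ with respect to $\Pp$. It changes only the success probabilities of transmissions that serve $k$. For $k\le t_0\le t\le k+N$ and any $\F_t$-measurable $\xi\ge0$,
\begin{equation}\label{eq:tilt}
\E[V_t\xi\,|\,\F_{t_0}]=V_{t_0}\,\tE\big[\xi\,\lambda_{t_0}\cdots\lambda_{t-1}\,\big|\,\F_{t_0}\big].
\end{equation}

\begin{lemma}\label{lem:grow}\normalfont
There is $\delta>0$ such that $\tE[(V_t/V_{t_0})^{-1/2}|\F_{t_0}]\le Ce^{-\delta(t-t_0)}$ for $k\le t_0\le t\le k+N$.
\end{lemma}
\begin{proof}
Put $\psi_t=(V_{t+1}/V_t)^{-1/2}$. By Jensen's inequality,
\[
\tE[\psi_t|\F_t]=\E[(V_{t+1}/V_t)^{1/2}|\F_t]/\lambda_t\le\lambda_t^{-1/2}\le1 .
\]
The bound improves to $1-c$ if the slot does not serve $k$. It also does so if the slot serves $k$ with $r=0$, because $V_{t+1}/V_t$ then takes the two distinct values $\beta/M$ and $\beta M^{(1)}/M$ with positive probabilities. In any serving slot, success contributes at least $c$ to $\tE[\psi_t|\F_t]$ and is followed by $r=0$. Thus $\tE[\psi_t\psi_{t+1}|\F_t]\le1-c^2$ in every state. Iterating proves the lemma.
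\end{proof}

The next lemma is the key step. If $k$ avoids costly slots for a long time, a fresher stamp must pay for it.

\begin{lemma}\label{lem:key}\normalfont
Let $k\le t_0<t_1\le k+N$. Let $\sigma$ be the first costly slot for $k$ in $[t_0,t_1)$, with $\sigma=t_1$ if there is none. Put $V'=V^{t_0+1}$. Then
\[
V_{t_0}\,\tP[\sigma=t_1|\F_{t_0}]\le\frac{C}{t_1-t_0}\,\E[V'_{t_1}|\F_{t_0}].
\]
\end{lemma}
\begin{proof}
We condition on $\F_{t_0}$ throughout. In the slots $t_0\le t<\sigma$, the current link of $k$ sends only stamps of at most $t_0$. Indeed, no larger stamp exists at time $t_0$. Later, this link opens a packet only when $r=0$. At such a time its transmitter has just received its first stamp of at least $k$, and that stamp is at most $t_0$ by induction.

So for $t<\sigma$, either the stamps $k$ and $t_0+1$ have the same current link and $V'_{t+1}=\beta V'_t$, or they have different current links. In both cases $V'_{t+1}$ and $V_{t+1}$ are independent given $\F_t$. With $\lambda'_t=\E[V'_{t+1}|\F_t]/V'_t\ge1$, it follows that
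\[
\tE[\ln(V'_{t+1}/V'_t)|\F_t]=\E[\ln(V'_{t+1}/V'_t)|\F_t]\le\lambda'_t-1\qquad(t<\sigma).
\]
Using \eqref{eq:order}, then \eqref{eq:tilt} and \eqref{eq:order} again, we obtain
\begin{align*}
\tE\Big[\ln\frac{V_\sigma}{V_{t_0}}\Big]\le\tE\Big[\ln\frac{V'_\sigma}{V_{t_0}}\Big]
&\le\frac{V'_{t_0}}{V_{t_0}}+\sum_{t=t_0}^{t_1-1}\tE[\lambda'_t-1]\\
&\le\frac1{V_{t_0}}\Big(V'_{t_0}+\sum_{t=t_0}^{t_1-1}\E[V'_t(\lambda'_t-1)]\Big)=\frac{\E[V'_{t_1}]}{V_{t_0}} .
\end{align*}
On the other hand, summing Lemma~\ref{lem:grow} over the values of $\sigma$ gives $\tE[e^{\delta(\sigma-t_0)/2}(V_\sigma/V_{t_0})^{-1/2}]\le C$. Jensen's inequality then gives $\tE[\ln(V_\sigma/V_{t_0})]\ge\delta\,\tE[\sigma-t_0]-C$. Since $\E[V'_{t_1}]\ge V_{t_0}$, we conclude that $\tE[\sigma-t_0]\le C\,\E[V'_{t_1}]/V_{t_0}$. Markov's inequality completes the proof.
\end{proof}

\emph{\underline{Iteration.}}
By \eqref{eq:tilt}, $\E[V_{t_1}|\F_{t_0}]\ge\Gamma V_{t_0}\tP[\sigma<t_1|\F_{t_0}]$. Together with Lemma~\ref{lem:key}, this gives
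\[
\Gamma\,\E[V_{t_0}]\le\E[V_{t_1}]+\frac C{t_1-t_0}\E[V'_{t_1}].
\]
Let $\Phi(d)\triangleq\limsup_K\frac1K\sum_{k\le K}\beta^{-k}\E[V^k_{k+d}]$. The submartingale property gives $1\le\Phi(d)\le\Phi$. Take $t_0=k+d$ and $t_1=k+d'$, multiply by $\beta^{-k}$, and average over $k$. Since $\E[V'_{t_1}]\le\E[V'_{t_0+1+d'}]$,
\begin{equation}\label{eq:step}
\Gamma\,\Phi(d)\le\Big(1+\frac{C\beta^{d+1}}{d'-d}\Big)\Phi(d'),\qquad d<d'\le N.
\end{equation}
Use \eqref{eq:step} along $d_0=3$, $d_{j+1}=2^{d_j^2}$. The factors in parentheses have a finite product, so $\Phi\ge c\,\Gamma^j$ whenever $d_j\le N$. As $\ln(d_{j+1}^3)\le d_j^3$, we have $\log^*(d_j^3)\le j+3$. For $N\ge3$, the largest admissible $j$ is therefore at least $\log^*N-4$. Lemma~\ref{lem:Phi} proves the theorem, and $\Phi\ge1$ covers $N<3$.\hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{th:up}}
We first analyze one stage, with the local numbering of Section~\ref{sec:policy}. Its launch times $a_1<a_2<\cdots$ depend only on earlier stages. We condition on them and use only that
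\[
s\le a_{p+1}-a_p\le n .
\]
Let $S_{p,i}$ be the number of transmissions that packet $p$ needs on link $i$. These variables are independent, and we call $(S_{p,i})_i$ \emph{row} $p$. All estimates below hold for large $n$, uniformly in $p$, in the launch times and in the position of the stage.

Put $\Pi_i(z)\triangleq\prod_{l\le i}\E[z^{S_l}]$, so that $\Pi_i=\Pi_i(\beta)$. Choose $b\in(1,\beta)$ so close to $1$ that $\E[b^{S_i}]<b^{\mu_i+\varepsilon}$ for all $i$. Then
\begin{equation}\label{eq:nu}
\beta^{\nu_i}\le e^{-ci}\,\Pi_i,\qquad\Pi_i(b)\le e^{-ci}\,b^{\nu_i}.
\end{equation}
Below, $z\in\{b,\beta,B\}$. Note that $b^{-s/2}$ decays faster than any power of $n$.

\emph{\underline{The queue without deletions.}}
Without Rule~3, packet $p$ would reach node $i$ at time
\[
F_i(p)=\max\{F_{i-1}(p),F_i(p-1)\}+S_{p,i},
\]
where $F_0(p)=a_p$, and $F_i(p)=-\infty$ for $p\le0$. These are the true arrival times for $i\le n$. For all $i$, induction shows that by time $F_i(p)$ each of the packets $1,\dots,p$ has crossed link $i$ or has been deleted.

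For $h<i$, unrolling the recursion shows that $F_i(p)$ is the maximum, over $j\ge0$ and over monotone lattice paths from $(p-j,h+1)$ to $(p,i)$, of $F_h(p-j)$ plus the sum of $S$ along the path. For each $j$ there are at most $L^j$ paths. Each has one cell per link and $j$ extra cells. Bounding the maximum by a sum gives
\begin{equation}\label{eq:lpp}
\E\big[z^{F_i(p)}\,\big|\,\text{links }1,\dots,h\big]\le\frac{\Pi_i(z)}{\Pi_h(z)}\sum_{j\ge0}(L\bar M)^jz^{F_h(p-j)} .
\end{equation}
Taking $h=0$, and then using Markov's inequality with $z=b$, we get
\begin{equation}\label{eq:fcfs}
\E\big[z^{F_i(p)-a_p}\big]\le2\Pi_i(z),\qquad\Pp[p\text{ is late}]\le2e^{-cn}.
\end{equation}

\emph{\underline{One stage costs a factor $\gamma$.}}
Let $T_i(p)$ be the first time at which a packet with index at least $p$ reaches node $i$. Put $T(p)\triangleq T_L(p)$.

\begin{lemma}\label{lem:cost}\normalfont
We have $\E[z^{T_i(p)-a_p}]\le(\bar M+1)\Pi_i(z)$ for $i\le L$, and $\E[\beta^{T(p)-a_p}]\le(\gamma+\frac1{2n})\Pi_L$.
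\end{lemma}
\begin{proof}
If $p$ is deleted, all packets between $p$ and its sweeper have been deleted by then. The sweeper takes the place of $p$ in the FCFS order and is never deleted. Let $S'_l$ be the number of slots that link $l$ spends on $p$, or on its sweeper after $p$ has been deleted. Then $T_i(p)\le\max\{T_{i-1}(p),F_i(p-1)\}+S'_i$, and so
\begin{equation}\label{eq:T}
z^{T_i(p)-a_p}\le z^{S'_1+\dots+S'_i}+\sum_{h=1}^iz^{F_h(p-1)-a_p}\,z^{S'_h+\dots+S'_i}.
\end{equation}
Suppose that $p$ is deleted after $r\ge0$ failures on link $I$. Condition on the rows below $p$ and on the history up to the deletion. The remaining transmission numbers of the sweeper have their original laws. So do those of $p$, except that $S_{p,I}-r$ has the law of $S_I^{(r)}$. Hence
\begin{equation}\label{eq:swap}
\E\big[z^{S'_h+\dots+S'_i}\,\big|\,\text{rows}<p\big]=\E\big[\Lambda\,z^{S_{p,h}+\dots+S_{p,i}}\,\big|\,\text{rows}<p\big],
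\end{equation}
where $\Lambda=\E[z^{S_I}]/\E[z^{S_I^{(r)}}]$, evaluated at the realized $(I,r)$, if $p$ is deleted with $h\le I\le i$, and $\Lambda=1$ otherwise. Since $\Lambda\le\bar M$, \eqref{eq:fcfs} shows that the sum in \eqref{eq:T} has mean at most $2L\bar M^2z^{-s}\Pi_i(z)\le\Pi_i(z)/(4n)$. This proves the first claim.

Now take $z=\beta$, $h=1$ and $i=L$. Let $\hat\Pp$ have density $\beta^{S_{p,1}+\dots+S_{p,L}}/\Pi_L$. Under $\hat\Pp$ all entries remain independent, and only row $p$ changes its law. By \eqref{eq:swap}, the first term of \eqref{eq:T} has mean at most $(\gamma+\bar M\,\hat\Pp[\Lambda>\gamma])\Pi_L$. It suffices to show that $\hat\Pp[\Lambda>\gamma]=o(1/n)$.

By Rule~3, $\Lambda>\gamma$ is possible in only two cases. In the first, $p$ is not a head, so $p-1$ is late. This has probability at most $2e^{-cn}$. In the second, $p$ is a head and its sweeper waits $n$ slots for it. Except with probability $L\bar M(\beta/B)^{\sqrt n}$, all $S_{p,l}$ are at most $\sqrt n$. The second case then requires waits on at least $\sqrt n$ different links.

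Suppose that a wait ends with $p$ crossing link $l$. With conditional probability at least $\theta\triangleq[\min_ig_i(0)\cdot\min_i(1-g_i(0))]^\ell$, the sweeper needs one transmission on each of the links $l,\dots,l+\ell-1$, and $p$ needs at least two on each of the links $l+1,\dots,l+\ell$. The sweeper then reaches each next node one slot after $p$. It deletes $p$ no later than at the next cheap link, unless the stage ends first. Thus more than $j(\ell+1)$ waits have probability at most $(1-\theta)^j$. Altogether, $\hat\Pp[\Lambda>\gamma]\le CLe^{-c\sqrt n}$.
\end{proof}

\emph{\underline{Undeleted packets contribute little.}}
\begin{lemma}\label{lem:surv}\normalfont
We have $\E[\beta^{T(p)-a_p};\ p\text{ reaches node }L]\le e^{-cn}\,\Pi_L$.
\end{lemma}
\begin{proof}
On this event, $T(p)\le F_L(p)$. Put $\Delta=F_n(p)-a_p$ and $\mathcal E=\{\Delta\le\nu_n\}\cup\{\Delta>n^2\}$. By \eqref{eq:nu} and \eqref{eq:fcfs},
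\[
\E[\beta^\Delta;\mathcal E]\le\beta^{\nu_n}+2(\beta/B)^{n^2}\bar M^n\le\eta\,\Pi_n,\qquad\eta=e^{-cn}.
\]
Since $F_n(p-j)\le F_n(p)$, it follows that
\[
\E\big[\beta^{F_n(p-j)-a_p};\mathcal E\big]\le\min\{\eta,2\beta^{-sj}\}\,\Pi_n\le\sqrt{2\eta}\,\beta^{-sj/2}\,\Pi_n .
\]
So \eqref{eq:lpp} with $h=n$ gives $\E[\beta^{F_L(p)-a_p};\mathcal E]\le2\sqrt{2\eta}\,\Pi_L$.

Next put $p^*=p+n^2$, and let $\mathcal G$ be the event that the following hold:
\begin{enumerate}
\item[(a)] packet $p^*$ is not late in the FCFS system fed only with $p+1,\dots,p^*$;
\item[(b)] every monotone path from $(p+1,1)$ to $(p^*,n)$ has sum at most $(s-1)n^2$;
\item[(c)] each of the rows $p+1,\dots,p^*$ has sum at most $\nu_L$.
\end{enumerate}
By \eqref{eq:nu}, \eqref{eq:fcfs} and Chernoff bounds,
\[
\Pp[\mathcal G^c]\le2e^{-cn}+(2\bar M)^{n^2+n}\beta^{-(s-1)n^2}+n^2e^{-cL}\le4e^{-cn}.
\]
The event $\mathcal G$ depends only on rows above $p$, and $F_L(p)$ does not depend on those rows. Hence $\E[\beta^{F_L(p)-a_p};\mathcal G^c]\le8e^{-cn}\Pi_L$.

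On $\mathcal E^c\cap\mathcal G$, packet $p$ is late. By (a), (b) and $a_{p^*}\ge a_p+sn^2$,
\[
F_n(p^*)\le\max\{a_{p^*}+\nu_n,\ F_n(p)+(s-1)n^2\}\le a_{p^*}+\nu_n .
\]
So $p^*$ is not late. The sweeper of $p$ therefore has index at most $p^*$, and it reaches node $n$ by time $a_p+n^3+\nu_n$.

Suppose also that $p$ reaches node $L$. The sweeper immediately deletes any packet that it meets between itself and $p$. It cannot share a node before $L$ with a packet older than $p$, because $p$ would then be queued there and be deleted. So it waits only for $p$ as a spared head, for at most $n$ slots in total. As $p$ arrives before the sweeper, (c) gives
\[
T(p)-a_p\le n^3+\nu_n+n+\nu_L .
\]
By \eqref{eq:nu} and $L=n^4$, this case contributes at most $e^{-cL+Cn^3}\Pi_L\le e^{-n}\Pi_L$.
\end{proof}

\emph{\underline{Relaunching is almost free.}}
Let $a'(p)$ be the first launch of node $L$ at or after $T(p)$. Its estimate is at least as fresh as that of $p$, and $a'(p)\le T(p)+s'$.

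Suppose that $a'(p)>T(p)$. Then $a'(p)=t+s'$, where $t<T(p)$ is the preceding launch. Let $u<p$ be the last packet to reach node $L$ before time $T(p)$. It exists because the first launch needs an arrival. There are two cases.
\begin{itemize}
\item If $T(u)>t-s'$, then $a'(p)\le T(u)+2s'$.
\item Otherwise the launch at $t$ was caused by $n'$ slots without an arrival, so $T(p)-T(u)\ge n'$. Moreover, $T(u+1)=T(p)$ and $T(u)\ge a_{u+1}-n$. Hence $T(u+1)-a_{u+1}\ge n'-n$.
\end{itemize}
Consequently,
\[
\beta^{a'(p)}\le\beta^{T(p)}+\beta^{2s'}\sum_{u\le p}\beta^{T(u)}\Big(\mathbf 1\{u\text{ reaches node }L\}+\mathbf 1\{T(u)-a_u\ge n'-n\}\Big).
\]
By Lemma~\ref{lem:cost} with $z=B$,
\[
\E[\beta^{T(u)-a_u};\,T(u)-a_u\ge n'-n]\le(\beta/B)^{n'-n}(\bar M+1)\bar M^L\le e^{-n}.
\]
Also $a_u\le a_p-s(p-u)$ and $s'\le2\sqrt n$. Lemmas~\ref{lem:cost} and~\ref{lem:surv} now give
\begin{equation}\label{eq:stage}
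\E\big[\beta^{a'(p)-a_p}\big]\le\Big(\gamma+\frac1{2n}+C\beta^{4\sqrt n}e^{-cn}\Big)\Pi_L\le\Big(\gamma+\frac1n\Big)\Pi_L .
\end{equation}

\emph{\underline{Combining the stages.}}
Return to the global numbering, and let link $N$ lie in stage $m+1$. For large $n_1$ we have $\ln(n_{j+1}^{1/8})\ge n_j^{1/8}$. Thus $\log^*n_j\ge j$, and so $m\le\log^*N$.

For each $k$, the sensor launches a stamp of at least $k$ before time $k+s_1$. Apply \eqref{eq:stage} conditionally in each of the first $m$ stages, and Lemma~\ref{lem:cost} in the last one. Since $\sum_j1/n_j<\infty$,
\[
\E[\beta^{D_k}]\le\beta^{s_1}(\bar M+1)\,\Pi_N\prod_{j=1}^m\Big(\gamma+\frac1{n_j}\Big)\le C\gamma^{\log^*N}\Pi_N .
\]
In the same way, Lemma~\ref{lem:cost} and $a'(p)\le T(p)+s'\le T(p)+L$ give $\E[B^{D_k}]\le C^N$. The theorem follows from \eqref{eq:id} and \eqref{eq:poly}.\hfill$\square$

\section*{Appendix C: Proof of Proposition~\ref{prop}}
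We use the notation of Appendix~A and omit link indices. By Lemma~\ref{lem:Phi}, it suffices to bound $\Phi$ from below. One stamp in every $s$ is unserved during its first $s-1$ slots. Under both rules, therefore,
\begin{equation}\label{eq:s}
\Phi\ge\beta^{s-1}/s .
\end{equation}

\emph{\underline{The non-preemptive rule.}}
Put $d=\lceil\frac12\log_\beta N\rceil$. By \eqref{eq:s}, we may assume that $s\le d$. A slot $t\in[k+d,k+N)$ is then costly for $k$ only if its current link is finishing a packet with some stamp $j<k$. In that case $V_t^j\ge V_t^k/M$. Also, no earlier transmission has served both $j$ and $k$, since they would have traveled together afterwards.

Under this rule, whether a stamp is served is determined by the time and by the states $(i,r)$ of that stamp and the older ones. So the states of the stamps up to $j$ evolve autonomously. Under $\tP$ they follow their original law until a transmission serves both $j$ and $k$. We split according to whether $V_t^k\ge\beta^ke^{\delta(t-k)}$. Lemma~\ref{lem:grow} and Markov's inequality give
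\[
\tP[t\text{ is costly for }k]\le Ce^{-\delta(t-k)/2}+Me^{-\delta(t-k)}\sum_{j<k}\beta^{-k}\E[V_t^j].
\]
Sum over $t\in[k+d,k+N)$. Bound the probability that none of these slots is costly by Lemma~\ref{lem:key} and \eqref{eq:tilt}, and average over $k$. As $\Phi\ge1$, the result is
\[
1\le C\Phi\,e^{-\delta d/2}+C\Phi\,\beta^{d}/(N-d).
\]
Hence $\Phi\ge N^c$ for large $N$.

\emph{\underline{The preemptive rule.}}
By \eqref{eq:s}, we may assume that $s\le\sqrt N$. The \emph{carrier} of a stamp is the packet that serves it. Every replacement of the carrier by a fresher packet is a costly slot. For a multiple $j$ of $s$ and $t\ge j$, put
\[
Z^j_t=t-(i+1)\mu+\E[S^{(r)}],
\]
where $i+1$ is the current link and $r$ now counts the failures of the carrier. Under $\Pp$, $Z^j_t-j$ is a martingale $W_t^j$ with increments bounded by $\mu$, plus a jump in $[0,\mu]$ at each replacement. Let $H$ be a large constant, and let $h\in[H\sqrt N,2H\sqrt N]$ be a multiple of $s$.

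We claim that, for large $N$, the following has $\Pp$-probability at least $3/4$: before time $j+N$, the carrier of $j$ has a stamp below $j+h$, and $Z^j\le j+h$.

Let $\zeta_m$ be the probability that a packet reaches node $m$. It is the same for all packets, since none is affected by older ones. For fixed $s$, we have $\zeta_m\to0$. Indeed, the unobstructed arrival times of two packets differ by a centered nondegenerate random walk. This walk changes sign almost surely, whereas surviving packets keep their order. So at most one packet survives on an infinite line, which forces $\lim_m\zeta_m=0$.

Let $Y$ count the replacements of the carrier of $j$ by packets with stamps of at most $j+h$. There is at most one replacement per slot, and each slot succeeds with probability at least $1-g(0)$. Treating the first $m$ links separately gives
\[
\E[Y]\le\frac m{1-g(0)}+\frac{\zeta_mh}s .
\]
Since $\sup_s\zeta_m/s\to0$, we have $\mu Y\le h/4$ with probability at least $7/8$ for large $N$, uniformly in $s$. By Kolmogorov's inequality, for large $H$ both $|W^j|$ and $|W^{j+h}|$ stay below $h/4$ with probability at least $7/8$. On these events, $Z^{j+h}\ge j+3h/4$. Also $Z^j\le j+h/2+\mu$ up to and including the first time at which $j$ and $j+h$ share a carrier. At that time the two values would be equal, which is impossible. This proves the claim.

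Now fix $k$ and work under $\tP$. By Lemma~\ref{lem:grow}, $V^k_{k+N}\ge\beta^k$ with probability $1-o(1)$. On this event, $k$ has crossed at most $\alpha N/\mu$ links by time $k+N$, where $\alpha=\mu\ln\beta/\ln M<1$. Take a multiple $j$ of $s$ with $j\ge k+s$ and $j+h\le k+(1-\alpha)N/2$.

The packets with stamps of at least $j$ can be coupled with a copy that has the original law, until one of them becomes the carrier of $k$. Suppose that the claim holds in the copy. If no such packet became the carrier of $k$ before time $k+N$, the bound $Z^j\le j+h$ would put $j$ ahead of $k$, which is impossible. The first such packet also carries $j$, so its stamp lies in $[j,j+h)$.

Thus, with $\tP$-probability at least $1/2$, the carrier of $k$ is replaced by a packet stamped in $[j,j+h)$. There are at least $c\sqrt N$ disjoint windows of this kind. By \eqref{eq:tilt} and Jensen's inequality, $\beta^{-k}\E[V^k_{k+N}]\ge\Gamma^{c\sqrt N}$ for every $k$. Since $\Gamma>1$, the proof is complete.\hfill$\square$

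\end{document}
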